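# The Degrees of Freedom of Hinging Hyperplanes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sum of $K$ hinge functions of $M$ variables has $(K+1)(M+1)$ parameters, and Breiman's generalized cross-validation charges a constant multiple of this number. We find the true charge when $K$ and $M$ are fixed, $N\to\infty$ inputs are drawn from any log-concave density, and the noise is Gaussian. The global least squares fit to pure noise uses**

$$(2+o(1))\,\big(\lfloor K/3\rfloor\,M\log N+(K\bmod 3)\log V_N\big)$$

**degrees of freedom, where $V_N$ is the expected number of inputs lying outside the convex hull of their predecessors. The same quantity is a lower bound on the worst-case squared error of every estimator at the inputs, and is attained when $K\ge3$. We also find how much surplus hinges gain when a signal is present. For selecting among global least squares fits of bounded size, the critical value of the cross-validation constant is $M\log N/(3M+3)$.**

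***Index Terms*—Hinge functions, degrees of freedom, minimax risk, model selection, random polytopes.**

## I. Introduction

A *hinge function* on $\mathbb R^M$ is the maximum or the minimum of two affine functions. A sum of $K$ of them has the form

$$f=\ell_0\pm\ell_1^+\pm\cdots\pm\ell_K^+,$$

with each $\ell_k$ affine and $t^+=\max(t,0)$. It is a network of $K$ rectified linear units together with an affine term. We call this class $\mathcal H_K$ and put no bound on its coefficients.

Breiman [6] introduced these sums as predictors. To choose $K$ from $N$ observations, he minimized

$$\mathrm{PE_{GCV}}(K)=\frac{\mathrm{RSS}(K)/N}{\big(1-\lambda(K+1)(M+1)/N\big)^2},\tag{1.1}$$

where $\mathrm{RSS}(K)$ is the least residual sum of squares over $\mathcal H_K$. His derivation [6, Appendix C] linearizes the fit, which gives one degree of freedom per parameter. A constant $\lambda\in[1,3]$, there called $c$, corrects for downward bias.

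We show that no constant is right in large samples, and we determine what replaces it. The following assumptions hold throughout.

- The dimension $M$ and all numbers of hinges are fixed, and $N\to\infty$.
- The inputs $x_1,\dots,x_N$ are independent, with a fixed distribution $P$ that has a log-concave density.
- The responses are $y_n=f_0(x_n)+\epsilon_n$, where the $\epsilon_n$ are unit normals, independent of each other and of the inputs.

The answer has two features that a parameter count misses. The cost of one or two hinges depends on the convex hull of the inputs. It has order $\log\log N$ for a cube and order $\log N$ for a ball in two or more dimensions. Each complete set of three hinges costs $2M\log N$, whatever the density.

Section II gives the degrees of freedom. Section III shows that no estimator avoids this cost. Section IV treats surplus hinges and finds the threshold for $\lambda$. Open questions are in Section V. Appendix A develops the geometry, Appendix B proves the covering bound behind all our upper bounds, and Appendix C proves the theorems.

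The closest earlier work is by Shen, Han, and Han [18]. For splines on equally spaced points of a line, they find the minimax risk up to constant factors. For continuous linear splines it changes from order $\log\log N$ to order $\log N$ at the third knot. Fukumizu [9] shows that two redundant sigmoid units give a likelihood ratio of order at least $\log N$; see also [11]. Our results give leading constants in every dimension, and the dependence on the convex hull. Hartigan [12] used nearly orthogonal alternatives to make a likelihood ratio diverge. Owen [17] discusses the charge for one knot, and Janson *et al.* [14] show that nonconvex fits can have unbounded degrees of freedom. We borrow the thin slab through $M$ points from Baum [4] and Bubeck *et al.* [7]. Appendix A adapts the cap coverings of Bárány and Larman [2].

## II. Fitting Pure Noise

### A. The Degrees of Freedom

Identify a function with its vector of values at the inputs, and let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^N$. Since $\mathcal H_K$ is a symmetric cone, the reduction in the sum of squares from fitting noise is

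$$T_K=\|\epsilon\|^2-\inf_{f\in\mathcal H_K}\|\epsilon-f\|^2=\sup_{f\in\mathcal H_K,\ \|f\|=1}\langle\epsilon,f\rangle^2 .$$

If $f_0=0$ and $\hat y$ is a nearest point to $y$ in the closure of this cone, then $\langle\epsilon,\hat y\rangle=T_K$. The degrees of freedom $\sum_n\operatorname{cov}(\hat y_n,y_n)$ of [8] are therefore

$$\mathrm{df}_K=E[T_K\mid x_1,\dots,x_N].$$

Criterion (1.1) treats this number as $\lambda(K+1)(M+1)$.

Define

$$V_N=\sum_{n=1}^N\Pr\big(x_n\notin\operatorname{conv}(x_1,\dots,x_{n-1})\big),\qquad \Lambda_K=\lfloor K/3\rfloor M\log N+(K\bmod3)\log V_N .$$

*Theorem 1:* For every log-concave density and fixed $K\ge1$, both $T_K/\Lambda_K$ and $\mathrm{df}_K/\Lambda_K$ converge to 2 in probability.

### B. Three Examples

Let $v_n$ be the expected number of vertices of the convex hull of $n$ inputs. By symmetry, $V_N=\sum_{n\le N}v_n/n$. The known orders of $v_n$ (see [1]–[3]) give Table I.

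TABLE I. LEADING TERMS OF THE DEGREES OF FREEDOM

| Inputs | Order of $v_n$ | $\mathrm{df}_1$ | $\mathrm{df}_2$ | $\mathrm{df}_3$ |
|---|---|---|---|---|
| Normal | $(\log n)^{(M-1)/2}$ | $(M+1)\log\log N$ | $2(M+1)\log\log N$ | $2M\log N$ |
| Uniform on a polytope | $(\log n)^{M-1}$ | $2M\log\log N$ | $4M\log\log N$ | $2M\log N$ |
| Uniform on a ball, $M\ge2$ | $n^{(M-1)/(M+1)}$ | $2\frac{M-1}{M+1}\log N$ | $4\frac{M-1}{M+1}\log N$ | $2M\log N$ |

Lemma 2 shows that $V_N\ge\log N$ always, so even one hinge has unbounded cost. It also shows that, for $M\ge2$, the ball has the largest leading term among log-concave densities.

### C. Where the Two Terms Come From

A single hinge can sit near the edge of the data. There are about $V_N$ nearly orthogonal positions for it, and the best one gains about $2\log V_N$.

Three hinges can isolate points anywhere. Take any $M$ inputs. Almost surely there is an affine function $t$ that vanishes at these inputs and at no others. Let $v$ be affine, with prescribed nonnegative values at the chosen inputs. For small $\tau>0$,

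$$\tau^{-1}\big[(t+\tau v)^++(t-\tau v)^+-2t^+\big]=\big(|v|-|t|/\tau\big)^+\tag{2.1}$$

takes the prescribed values and vanishes at the other inputs. Fitting the $M$ largest errors in this way gains about $2M\log N$.

The main work is to show that no other cancellation among hinges does better.

## III. A Lower Bound for Every Estimator

Given the inputs, the minimax risk is

$$R_K=\inf_{\hat y}\ \sup_{f_0\in\mathcal H_K}E\big[\|\hat y-f_0\|^2\mid x_1,\dots,x_N\big].$$

The infimum is over all estimators, whether or not they are sums of hinges.

*Theorem 2:* Fix a log-concave density, $K\ge1$, and $\delta>0$. There is a constant $C$ such that, with probability tending to one,

$$(2-\delta)\Lambda_K\le R_K\le2\Lambda_K+C\log\log N .$$

Thus $R_K$ always has order $\Lambda_K$. The ratio $R_K/\Lambda_K$ tends to 2 if $K\ge3$, and also for $K=1,2$ if $\log V_N/\log\log N\to\infty$. In particular, no method achieves mean squared error $O(1/N)$ uniformly over single hinge functions.

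## IV. Choosing the Number of Hinges

Now fix $f_0\in\mathcal H_{K_0}$, where $K_0\ge0$. Say that $f_0$ has *exactly $K_0$ hinges* if its hyperplanes $\{\ell_k=0\}$ are distinct and each has positive probability on both sides.

A third way of fitting noise then appears. Two surplus hinges can join a true hinge to form a triple. The triple must stay within about $N^{-1/3}$ of the true hyperplane, where there are about $N^{2/3}$ inputs. Accordingly, put

$$\Gamma_m=\max\big\{(a+\tfrac23b)M\log N+e\log V_N:\ 3a+2b+e=m,\ b\le K_0\big\},$$

where $a,b,e$ are nonnegative integers.

*Theorem 3:* If the density is log-concave and $f_0$ has exactly $K_0$ hinges, then for fixed $m\ge1$,

$$\mathrm{RSS}(K_0)-\mathrm{RSS}(K_0+m)=2\Gamma_m+o_P(\log N).$$

For large $N$ we have $2\Gamma_m\le\frac23mM\log N$. Equality holds if 3 divides $m$, or if $K_0\ge2$ and $m\ge2$.

*Corollary:* Under the same assumptions, let $\hat K$ minimize (1.1) over $0\le K\le K_{\max}$, with fixed $K_{\max}\ge K_0+3$. Suppose $\lambda/\log N\to\gamma\in[0,\infty)$. Then

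$$\Pr(\hat K=K_0)\to\begin{cases}1,&\gamma>M/(3M+3),\\0,&\gamma<M/(3M+3).\end{cases}$$

So every constant $\lambda$ overfits with probability tending to one. The value $\lambda=\frac12\log N$, which corresponds to BIC, is consistent without any bound on the coefficients.

## V. Conclusion

For log-concave inputs, the cost of a fixed number of hinges is determined by the convex hull of the data and by the number of triples available. Some questions remain.

1) Theorems 1 and 3 concern global least squares. How much of this gain does the local hinge finding algorithm of [6] collect? The lower bound of Theorem 2 applies to it in any case.
2) Our bounds are not uniform in $K$ and $M$. How fast may these grow?
3) What is the minimax constant for $K\le2$ when $V_N$ is only a power of $\log N$?
4) At $M=10$ and $N=400$, the size of the first regression example in [6], the threshold for $\lambda$ is about 1.8, inside Breiman's range. How large are the lower-order terms at such sizes?

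## Appendix A
## Half-Spaces Under a Log-Concave Measure

Below, $c$ and $C$ are positive constants. They may depend on $P$ and the numbers of hinges, and in Theorem 3 and its corollary on $f_0$. Half-spaces are open, and $p_H=P(H)$.

*Lemma 1:* If $0<p_H\le2/3$, there are affine coordinates $z=(z_1,z')$ in which $H=\{z_1>0\}$ and the density $\varphi$ of $P$ satisfies

$$\varphi\ge cp_H\ \text{ on }\{|z|\le1\},\qquad \varphi\le Cp_He^{-c|z|}\ \text{ on }U_H=\{z_1\ge-c_0(1+|z|)\}.$$

The constants, including $c_0\in(0,1/2]$, depend only on $M$.

*Proof:* Let $H^*\supset H$ be the parallel half-space of probability $5p_H/4$. Choose coordinates in which $P(\cdot\mid H^*)$ has mean zero and identity covariance. Its density $q$ is log-concave, so $q\le Ce^{-c|x|}$ everywhere and $q\ge c$ on $\{|x|\le c\}$ [15], [16].

Each side of $\partial H$ has $q$-mass at least $1/5$. Each side therefore contains a point where $q\ge c$, at distance at most $C$ from the origin and at least $c$ from $\partial H$. Take such a point on a side not containing the origin. By log-concavity, $q\ge c$ on the convex hull of this point and the ball about the origin. That hull contains a ball of radius $c$ centered on $\partial H$. Translate, rotate, and dilate to make it the unit ball, with $H=\{z_1>0\}$. This proves the lower bound, and the upper bound on $\{z_1>-1\}\subset H^*$.

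Choose a constant $R\ge1$ such that this upper bound is at most $\varphi(0)/e$ at radius $R$. If $c_0$ is small, every $z\in U_H$ with $z_1\le-1$ has $|z|\ge R$ and $Rz_1/|z|>-1$. Log-concavity along the ray through $z$ gives $\varphi(z)\le\varphi(0)e^{-|z|/R}$. □

We call these the coordinates of $H$. For affine $\ell$, let $|\ell|_H$ be the Euclidean norm of its $M+1$ coefficients in these coordinates. Put

$$S_H(t)=\{|z_1|\le t(1+|z|)\}.$$

We record three consequences of Lemma 1.

First, let $G=\{\ell_G>0\}$ with $|\ell_G|_H=1$, and let $\theta=|\ell_G-z_1|_H$. Then

$$P(G\triangle H)\ge cp_H\theta,\qquad G\triangle H\subset S_H(\theta),\qquad P(S_H(t))\le Cp_Ht\quad(t\le c_0).\tag{A.1}$$

The inclusion is immediate, and the last bound follows by integration. For the first bound, write $\ell_G=\alpha z_1+b(z')$. If $\alpha<0$, then $G\triangle H$ covers at least half of the unit ball. If $\alpha\ge0$, then $\theta\le\sqrt2\,|b|_H$. In that case $|b(z')|>|z_1|$ on a part of the unit ball of volume at least $c\theta$, and half of this part lies in $G\triangle H$.

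Second, if $G$ and $H$ both have coordinates, then

$$P(G\cap H)\ge\eta\max(p_G,p_H)\quad\Longrightarrow\quad C_\eta^{-1}|\ell|_H\le|\ell|_G\le C_\eta|\ell|_H\ \text{ for all }\ell.\tag{A.2}$$

Indeed, $P(\cdot\mid G\cap H)$ has density at most $C\eta^{-1}e^{-c|z|}$ in either system. So both norms are comparable to the $L^2$ norm under this measure. By duality, the values of $1+|z|$ in the two systems are also comparable.

Third, let $p_H\le1/2$, and let $G,G'$ each differ from $H$ by probability at most $c_1p_H$, for a small constant $c_1$. Then (A.1) and (A.2) give

$$P(G\triangle G')\le Cp_H|\ell_G-\ell_{G'}|_H,\qquad G\cup S_G(c_1)\subset U_H .\tag{A.3}$$

Use $P(G\triangle G')$ as a distance. The functions $\ell_G$ lie on an $M$-dimensional sphere. Hence, for $\rho\le c_1p_H$ and $\delta\le1$,

$$\text{the ball of radius }\rho\text{ about }H\text{ has a }\delta\rho\text{-net of size at most }C\delta^{-M}.\tag{A.4}$$

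Fix a constant $\kappa$ much smaller than $c_1$. Let $\mathcal N$ be a maximal family of half-spaces with probabilities in $(0,1/2]$ whose distinct members satisfy

$$P(G\triangle H)\ge\kappa\min(p_G,p_H).$$

For every half-space $G$ with $0<p_G\le1/2$, some $H\in\mathcal N$ violates this inequality. Choose one and call it the *cell* of $G$.

*Lemma 2:*

a) For each $H\in\mathcal N$, at most $C_\eta$ members $G$ satisfy $P(G\cap H)\ge\eta\max(p_G,p_H)$.

b) $\sum_{\mathcal N}p_H\le C$ and $\sum_{\mathcal N}\min(1,Np_H)\le CV_N$.

c) For $2\le t\le N$, at least $cV_Nt/N$ members have $p_H\ge1/(2t)$.

d) $\log N\le V_N\le N^{M/3}$ for large $N$. If $M\ge2$, then $V_N\le CN^{(M-1)/(M+1)}$.

*Proof:* Let $D(x)=\inf\{p_H:x\in H\}\le1/2$ be the half-space depth, and put $W_t=E\min(t,1/D(x_1))$. The convex hull of $n$ inputs misses $x$ with probability at least $(1-D(x))^n$. Hayakawa, Lyons, and Oberhauser [13] prove that this probability is at most $1/2$ when $n\ge(3M+1)/D(x)$. Applying their bound to disjoint blocks of inputs and summing over $n$ gives

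$$cW_N\le V_N\le CW_N .$$

a) Represent each such $G$ by $\ell_G$ with $|\ell_G|_H=1$. By (A.2) and (A.1), if $|\ell_G-\ell_{G'}|_H\le\delta$ for a small $\delta$, then $P(G\triangle G')\le C_\eta\delta\min(p_G,p_{G'})$. So the $\ell_G$ are $c_\eta$-separated points of a sphere.

b) Let $B_H\subset H$ be the ball of radius $1/4$ about $(1/2,0)$ in the coordinates of $H$. Then $P(B_H)\ge cp_H$. If $x\in B_G\cap B_H$, then $G$ contains half of the ball of radius $1/4$ about $x$ in these coordinates. Thus $P(G\cap H)\ge cp_H$, and likewise $P(G\cap H)\ge cp_G$. By a), no point lies in more than $C$ of the sets $B_H$. This gives the first bound. Since $D\le p_H$ on $B_H$, it also gives

$$\sum_H\min(1,Np_H)\le C\sum_H\int_{B_H}\min(N,1/D)\,dP\le CW_N .$$

c) Every $x$ lies in the closure of a half-space of probability $\min\{1/2,\max(2D(x),1/t)\}$. Its cell $H$ satisfies $x\in U_H$, $p_H\ge1/(2t)$, and $\min(t,1/D(x))\le4/p_H$. Since $P(U_H)\le Cp_H$, the number of members with $p_H\ge1/(2t)$ is at least $cW_t\ge cW_Nt/N$.

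d) Counting records of the first coordinate gives $V_N\ge\log N$. For $M=1$ it also gives $V_N\le2+2\log N$.

Let $M\ge2$ and $\beta=2/(M+1)$. For any convex body $B$, the union of its caps of volume at most $v$ has volume at most $C_Mv^\beta\operatorname{vol}(B)^{1-\beta}$ [1], [2]. Apply this to the set $B_u$ where the density of $P$ is at least $u$. A point of $B_u$ with $D<t$ lies in a cap of volume at most $t/u$. Also $\operatorname{vol}(B_u)\le C(1+|\log u|)^M$, and $B_u$ is empty for large $u$. Therefore

$$P(D<t)\le C\int_0^\infty(t/u)^\beta\operatorname{vol}(B_u)^{1-\beta}\,du\le Ct^\beta .$$

It follows that $W_N\le CN^{1-\beta}$. Finally, $1-\beta<M/3$. □

*Lemma 3:* Fix $\eta\in(0,1)$. With probability tending to one, there is a set $\mathcal U$ of at least $V_N^{1-\eta}$ unit vectors of the form $(\ell^+(x_n))_{n\le N}$ whose coordinates and pairwise inner products all lie in $[0,\eta]$.

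*Proof:* Use Lemma 2c) with $t=NV_N^{-\eta/2}$, and select greedily using Lemma 2a). For any fixed $\delta>0$ and large $N$, this gives $\lceil V_N^{1-\eta}\rceil$ half-spaces with $Np_H\ge V_N^{\eta/2}/2$ and pairwise $P(G\cap H)\le\delta\max(p_G,p_H)$. Since also $P(G\cap H)\le\min(p_G,p_H)$, we have $P(G\cap H)\le(\delta p_Gp_H)^{1/2}$.

Put $u_H=z_1^+/\sqrt{Np_H}$ in the coordinates of $H$. Lemma 1 and Hölder's inequality give

$$c\le E\|u_H\|^2\le C,\qquad E\langle u_G,u_H\rangle\le C\delta^{1/4}\quad(G\ne H).$$

Let $\nu=N\sqrt{p_Gp_H}$, allowing $G=H$. For each $q\ge2$, Lemma 1 gives $NE|u_G(x_1)u_H(x_1)|^q\le C_q\nu^{1-q}$. By Rosenthal's inequality, the $q$th absolute central moment of $\langle u_G,u_H\rangle$ is at most $C_q\nu^{-q/2}$. For large fixed $q$, a union bound shows that all inner products are within $o_P(1)$ of their means. Similarly,

$$E\sum_H\sum_nu_H(x_n)^{2q}\le C_q\sum_H(Np_H)^{1-q}\to0.$$

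Take $\delta$ small and normalize the vectors. □

## Appendix B
## Covering Sums of Hinges by Subspaces

*Proposition:* Fix $K$ and $K_0$. Let $L\ge\log^2N$; if $K+K_0\le2$, it is enough that $L\ge\log^2V_N$. For large $N$, the following holds with probability at least $1-C/L$ over the inputs.

For every $f_0\in\mathcal H_{K_0}$ there is a family of at most $L^Ce^{\Lambda_K}$ subspaces of $\mathbb R^N$, each of dimension at most $C$, such that every $F=f-f_0$ with $f\in\mathcal H_K$ lies within $CL^{-1/2}\|F\|$ of one of them. The constants do not depend on $L$ or $f_0$.

*Proof:* We round each hyperplane, with a precision set by the distance to its *second* nearest neighbor, and count the rounded configurations.

**Step 1: The event.** For $H\in\mathcal N$, put $\Delta_H=C(L+\log(1+Np_H))$. Write $\#S$ for the number of inputs in $S$, and call $H$ *occupied* if $\#U_H>0$. We require three properties.

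- (E1) At most $LV_N$ members of $\mathcal N$ are occupied.
- (E2) For every $H\in\mathcal N$, the sum of $(1+|z|)^2$ over the inputs in $U_H$ with $|z|>L$ is at most $Np_He^{-cL}$.
- (E3) For every $H\in\mathcal N$, and every $S\subset U_H$ defined by a bounded number of polynomial inequalities of bounded degree,
$$cNP(S)-\Delta_H\le\#S\le CNP(S)+\Delta_H .$$

By Lemma 2b) and Markov's inequality, (E1) fails with probability at most $C/L$.

For a given $H$, each of (E2) and (E3) fails with probability at most $C\min(1,Np_H)e^{-cL}$. For (E2), use Lemma 1 with either Markov's inequality or the probability that the sum is nonempty. For (E3), let $\mu=NP(U_H)$. If $\mu\le L$, it suffices that $\#U_H\le CL$, and $\Pr(\#U_H\ge j)\le\mu^j/j!$.

If $\mu>L$, then $\nu=\#U_H$ lies in $[\mu/2,2\mu]$ except with probability $2e^{-L/8}$. Condition on $\nu$, and put $Q=P(\cdot\mid U_H)$. Our sets have bounded VC dimension. The relative deviation inequalities [5, Theorem 5.1] give, except with probability $e^{-L}$,

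$$\tfrac12\nu Q(S)-C(L+\log\nu)\le\#S\le2\nu Q(S)+C(L+\log\nu)\quad\text{for all }S.$$

By Lemma 2b), the total failure probability of (E2) and (E3) is at most $CV_Ne^{-cL}\le1/L$. From now on assume (E1)–(E3), and that all inputs are interior to the support of $P$.

**Step 2: Rounding.** Write

$$F=\ell_0+\sum_k\ell_k1_{H_k},$$

where $\ell_k$ vanishes on $\partial H_k$ and $p_k=P(H_k)\le1/2$. Changing the side used for a hinge changes only $\ell_0$ and the sign of $\ell_k$. Delete each term whose $H_k$ contains no input. The remaining terms have $p_k>0$ and occupied cells.

For two hyperplanes, let $d$ be the probability of the symmetric difference of their sides, minimized over orientations. It satisfies the triangle inequality, and $|p_j-p_k|\le d(j,k)$. When comparing nearby hyperplanes we orient them alike. Define

$$r_k=\min\{\kappa p_k,\ \text{distance from }k\text{ to its second nearest other hinge}\},$$

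where the second entry is infinite if there are fewer than three hinges.

Call $k$ *resolved* if $Nr_k\ge L^7$. For resolved $k$, let $\tilde H_k$ be any half-space within $r_k/L^6$ of $H_k$. For unresolved $k$, let $\tilde H_k$ be any half-space containing the same inputs as $H_k$. We claim that $F$ lies within $CL^{-1/2}\|F\|$ of the subspace

$$\Big\{g_0+\sum_kg_k1_{\tilde H_k}:\ g_0,g_k\text{ affine}\Big\}.\tag{B.1}$$

If $k$ is resolved and has cell $H$, then

$$\Delta_H+Np_He^{-cL}\le CNr_k/L^6.\tag{B.2}$$

When $L\ge\log^2N$, the left side is at most $CL$. Otherwise there are at most two hinges, so $r_k=\kappa p_k$, and (B.2) follows from $Np_H\ge cL^7$.

If $k$ is resolved and $d(j,k)<r_k/L^3$ for some $j\ne k$, make $\{j,k\}$ a *group* and put $w=r_k$. These two hinges are each other's unique nearest neighbors, so such groups are disjoint. Each remaining resolved hinge $k$ is a group by itself, with $w=r_k/L^3$. In both cases, hinges outside the group are at distance at least $w$ from $H_k$. The partner, if present, and $\tilde H_k$ are within $w/L^3$ of $H_k$.

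Fix a group. Use the coordinates of $H_k$, and put $s=w/p_k\le\kappa$. Let $g$ be the sum of the functions $\ell_i$ in the group. Let $A$ be the norm of the coefficients of $g$ in the variables $(z_1/s,z')$. We first show that

$$\|F\|^2\ge cA^2Nw.\tag{B.3}$$

Write a hyperplane outside the group as $\alpha z_1+b(z')=0$, with unit coefficient norm. By (A.1), $|b|_{H_k}\ge cs$. The set $\{|b(z')|<\delta|b|_{H_k}\}$ occupies a fraction $O(\delta)$ of $\{|z'|\le1/4\}$, and there are boundedly many hinges. So there is a ball $B\subset\{|z'|\le1/2\}$ of radius $c$ on which all these $|b(z')|$ are at least $cs$. (For $M=1$, $B$ is a point.) For a small constant $c'$, no hyperplane outside the group meets $\{|z_1|\le c's\}\times B$.

By (A.1), the partner meets this cylinder only where $|z_1|\le Cs/L^3$. Hence, on the two sets

$$Z^\pm=\{c's/2\le\pm z_1\le c's\}\times B,$$

$F$ equals two affine functions whose difference is $g$. One of them has coefficient norm at least $A/2$ in the variables $(z_1/s,z')$. In these variables, each of $Z^\pm$ is bounded and contains a ball of radius $c$. So $|F|\ge cA$ on a subset of $Z^+$ or $Z^-$ of probability at least $cp_ks=cw$. This subset lies in $U_H$ by (A.3). Now (E3) and (B.2) give (B.3).

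Next replace the terms of the group by $g1_{\tilde H_k}$. The error is supported on the set $S$ where $H_k$, $\tilde H_k$, and the partner do not all agree. We have $P(S)\le2w/L^3$ and $S\subset S_{H_k}(s)\subset U_H$. On $S_{H_k}(s)$,

$$|g|\le2A(1+|z|).$$

The sum of the group's terms satisfies a bound of the same order on $S$, even if the separate coefficients are huge. To see this, fix $z'$. The sum is zero below the lower hyperplane and equals $g$ above the upper one. By continuity, it interpolates linearly between its values on the two.

The error is thus at most $CA(1+|z|)$ on $S$. By (A.2), (E2), (E3), and (B.2), its squared norm is at most

$$CA^2\big(L^2\#S+Np_He^{-cL}\big)\le CA^2Nw/L\le C\|F\|^2/L .$$

Hinges in no group are unresolved and are represented exactly. Summing over the groups proves the claim.

**Step 3: Counting.** An *anchor* for hinge $j$ is a half-space $G$ with $p_G\le1/2$, together with a radius $\rho$, such that

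$$d(j,G)\le\rho\le30\min(r_j+1/N,\ \kappa p_G).$$

Given an anchor, $\tilde H_j$ can be chosen from a list of length $L^C$. For resolved $j$ this follows from (A.4). For unresolved $j$ we have $N\rho\le CL^7$. By (A.1) and (A.3), $H_j$ agrees with $G$ outside $S_G(C\rho/p_G)$. This set has probability at most $C\rho$ and lies in $U_H$, where $H$ is the cell of $G$. Here $\Delta_H\le CL$, since either $L\ge\log^2N$ or $Np_H\le CL^7$. By (E3), the set contains at most $CL^7$ inputs, and half-spaces split them in at most $L^C$ ways.

It remains to count anchors. Call the hinges of $f_0$ *known*. Call $k$ *crowded* if $r_k<\kappa p_k$; its *triple* consists of $k$ and its two nearest neighbors. Go through the crowded hinges in increasing order of $r_k$, selecting each triple that is disjoint from those already selected.

Call a hinge *free* if it is neither crowded nor in a selected triple. Every other hinge $j$ can be attached to the selected triple of some $k$ so that

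$$d(j,k)\le2r_j,\qquad r_k\le2r_j .$$

If $j$ is crowded, its triple meets a selected triple with $r_k\le r_j$. Otherwise $j$ belongs to a selected triple, and $d(j,k)\le r_k<\kappa p_k\le2\kappa p_j=2r_j$. In either case, $j$ is within $4r_j$ of every member of that triple.

Choose the anchors as follows.

- A free hinge uses its cell $H$, with $\rho=\kappa p_H$. There are at most $LV_N$ choices, and only one if the hinge is known.
- If a selected triple contains a known hinge, that hinge serves as $G$ for everything attached to the triple.
- For any other selected triple, take one member, with cell $H$. Approximate it to within $\min(1/N,\kappa p_H)$ by a point $G$ of a net from (A.4). By (E1) and Lemma 2b), the number of choices is at most
$$\sum_{H\text{ occupied}}C(1+Np_H)^M\le C(LV_N+N^M)\le CLN^M .$$

For an attached hinge $j$, let $\rho$ be $4r_j+\min(1/N,2\kappa p_G)$ rounded up to a power of two. Given $G$, there are $O(\log N)$ possible values. This is at most $L$, because attached hinges occur only when $K+K_0\ge3$.

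The roles of the hinges can be assigned in boundedly many ways. If $a$ selected triples contain no known hinge, then at most $K-3a$ unknown hinges are free. By Lemma 2d), the number of subspaces (B.1) needed is at most

$$L^C\max_{0\le a\le K/3}N^{Ma}V_N^{K-3a}\le L^Ce^{\Lambda_K}.\qquad\square$$

## Appendix C
## Proofs of the Theorems

If $\Pi_1,\dots,\Pi_J$ are orthogonal projections of rank at most $r$, Gaussian concentration gives

$$E\max_j\|\Pi_j\epsilon\|\le\sqrt{2\log J}+\sqrt r.\tag{C.1}$$

For any inputs, $\mathcal H_K$ lies in at most $N^C$ subspaces of bounded dimension, one for each way that $K$ hyperplanes split the inputs. Also $\sqrt{T_K}$ is a 1-Lipschitz function of $\epsilon$. Hence, given the inputs,

$$\Pr\big(\sqrt{T_K}>C\sqrt{\log N}+t\big)\le e^{-t^2/2},\qquad\operatorname{var}\sqrt{T_K}\le1.\tag{C.2}$$

*Proof of Theorem 1:* For the upper bound, let $L_0=\log^2V_N$ if $K\le2$, and $L_0=\log^2N$ otherwise. Then $L_0\to\infty$ and $\log L_0=o(\Lambda_K)$. With probability tending to one, the Proposition holds with $f_0=0$ for all $L_i=L_0^{2^i}$, $i\ge0$.

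For a unit vector $f\in\mathcal H_K$, let $f^{(i)}$ be its projection onto a nearest subspace of the $i$th family. Then

$$f=f^{(0)}+\sum_{i\ge0}\big(f^{(i+1)}-f^{(i)}\big).$$

The $i$th difference has norm at most $CL_i^{-1/2}$. It lies in one of at most $L_i^Ce^{2\Lambda_K}$ subspaces of bounded dimension. By (C.1), given the inputs,

$$E\sqrt{T_K}\le\sqrt{2\Lambda_K+C\log L_0}+C+C\sum_iL_i^{-1/2}\sqrt{\Lambda_K+\log L_i}=(1+o(1))\sqrt{2\Lambda_K}.$$

For the lower bound, fix a small $\eta>0$. Divide the $N$ coordinate vectors into $\lfloor K/3\rfloor M$ nearly equal blocks. Divide the set $\mathcal U$ of Lemma 3 into $K\bmod3$ nearly equal blocks. If either count is zero, omit that collection. The block sizes $J_i$ satisfy

$$\sum_i\log J_i\ge(1-\eta)\Lambda_K-C.$$

Distinct vectors have inner products in $[0,\eta]$. By (2.1), every nonnegative combination of one vector from each block belongs to $\mathcal H_K$.

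Let $u_i$ maximize $\langle\epsilon,u\rangle$ over block $i$, with maximum $a_i$. By Slepian's inequality, $a_i\ge(1-o_P(1))\sqrt{2(1-\eta)\log J_i}$. Taking $f=\sum_ia_iu_i$ gives, with probability tending to one,

$$T_K\ge2\langle\epsilon,f\rangle-\|f\|^2\ge(1-C\eta)\sum_ia_i^2\ge(2-C\eta)\Lambda_K.\tag{C.3}$$

Since $\eta$ is arbitrary, these bounds and the variance bound in (C.2) prove both assertions. □

*Proof of Theorem 2:* For the lower bound, use the same blocks. Put a prior on $f_0=\sum_ia_iu_i$ by setting $a_i=\sqrt{(2-\eta)\log J_i}$ and choosing the $u_i$ independently and uniformly from their blocks.

No rule can guess $u_i$ with probability bounded away from zero, even if the other vectors are revealed and subtracted. Indeed, under each choice of $u_i$, its log likelihood ratio against zero signal has distribution $N(a_i^2/2,a_i^2)$. So the ratio exceeds $J_i^{1-\eta/4}$ with probability $o(1)$. Changing measure on the complementary event bounds the average probability of a correct guess by $o(1)+J_i^{-\eta/4}$.

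Let $f_0'$ be a draw from the posterior. It is a randomized guess, so it differs from $f_0$ in every block with probability $1-o(1)$. The Bayes risk is therefore

$$\tfrac12E\|f_0-f_0'\|^2\ge(1-C\eta)\sum_ia_i^2\ge(2-C\eta)\Lambda_K .$$

For the upper bound we use the following fact. Suppose a compact set $\Theta\subset\mathbb R^N$ is covered by $J$ unit balls, and $Y=\theta+\sigma\epsilon$ with $\theta\in\Theta$ and $\sigma\ge1$. Under any prior, the mutual information satisfies $I(\theta;Y)\le\log J+1/2$. Its derivative in the signal-to-noise ratio is half the Bayes risk [10], and the Bayes risk decreases with that ratio. So the Bayes risk is at most $2\sigma^2I(\theta;Y)$. By the minimax theorem, the minimax risk over $\Theta$ is at most $\sigma^2(2\log J+1)$.

Draw an auxiliary standard normal vector $\zeta$, and form the independent observations

$$y'=y+\sqrt{\log N}\,\zeta,\qquad y''=y-\zeta/\sqrt{\log N}.$$

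From a countable dense subset of $\mathcal H_K$, choose $g$ with $\|y'-g\|^2$ within 1 of its infimum. Comparing $g$ with $f_0$ gives

$$\|g-f_0\|\le1+2\sqrt{(1+\log N)T'},$$

where $T'$ is distributed as $T_{2K}$. Put $\rho=\log^2N$. By (C.2), uniformly in $f_0$,

$$E\big[(\rho+\|g-f_0\|)^2;\ \|g-f_0\|>\rho\big]=o(1).$$

Let $\Theta$ be the closure of $\{f\in\mathcal H_K:\|f-g\|\le\rho\}$. Apply the Proposition with $g$ as the known function and $L=\rho^3$. Every point of $\Theta-g$ is within $o(1)$ of one of $L^Ce^{\Lambda_K}$ subspaces of bounded dimension. So $\Theta$ is covered by $J\le(\log N)^Ce^{\Lambda_K}$ unit balls.

Apply a minimax estimator for $\Theta$ to $y''$, and project the result onto the ball of radius $\rho$ about $g$. The risk is at most

$$(1+1/\log N)(2\log J+1)+o(1)\le2\Lambda_K+C\log\log N.$$

Averaging the estimator over $\zeta$ does not increase its risk. □

*Proof of Theorem 3:* Let $K=K_0+m$, now allowing $m=0$ with $\Gamma_0=0$. It suffices to prove

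$$\|\epsilon\|^2-\mathrm{RSS}(K)=\sup_{F\in\mathcal H_K-f_0}\big(2\langle\epsilon,F\rangle-\|F\|^2\big)=2\Gamma_m+o_P(\log N).\tag{C.4}$$

For the upper bound, (C.2) lets us restrict to $\|F\|^2\le C\log N$. Use the proof of the Proposition with $L=\log^2N$. The true hyperplanes are at positive distances from one another by (A.1). Take $\kappa$ much smaller than these distances.

Suppose a true hyperplane is at distance at least $w$ from every other hyperplane of $F$, where $LN^{-1/3}\le w\le c$. The argument for (B.3) applies to this single hinge, with $A\ge cw$, and gives

$$\|F\|^2\ge cNw^3.\tag{C.5}$$

At $w=LN^{-1/3}$ this contradicts $\|F\|^2\le C\log N$. So each true hyperplane has a hinge of $f$ within $LN^{-1/3}$ of it. Choose one for each, and call it *pinned*. The $K_0$ pinned hinges are distinct, and no selected triple contains two of them.

This improves the count in Step 3. A free pinned hinge can use its true hyperplane as an anchor. If a selected triple of unknown hinges contains a pinned hinge, then (A.4) locates that hinge to within $1/N$ using at most $C(LN^{2/3})^M$ choices.

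Among the selected triples of unknown hinges, let $a$ contain no pinned hinge and $b$ contain one. Let $e$ unknown hinges be free and unpinned. Then $3a+2b+e\le m$ and $b\le K_0$, so $L^Ce^{\Gamma_m}$ subspaces suffice. The error in approximating $F/\|F\|$ has norm at most $CL^{-1/2}$ and lies in one of $N^C$ subspaces of bounded dimension. By (C.1) and concentration, the supremum in (C.4) is at most $2\Gamma_m+o_P(\log N)$.

For the lower bound, consider a true hinge. In its own coordinates it is $\alpha z_1^+$, up to an affine function. Fix $M$ small balls about affinely independent points in $\{|z'|<1/2\}$. Over each ball, the box with $|z_1|\le N^{-1/3}$ contains of order $N^{2/3}$ inputs. Choose from each box the input with the largest error. Its error is positive, and its square is $(\frac43+o_P(1))\log N$.

The hyperplane through these $M$ inputs has the form $t=z_1-\psi(z')=0$, where the coefficients of $\psi$ are $O(N^{-1/3})$. Let $v$ be affine and equal to $\epsilon_n$ at the chosen inputs. Replace the true hinge by the three hinges

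$$\tau^{-1}\big[(t+\tau v)^++(t-\tau v+\tau\alpha z_1)^+-2t^+\big].$$

For small $\tau$, this equals $\alpha z_11_{\{t>0\}}$ at all other inputs. At the chosen inputs it equals $\epsilon_n$, since $\epsilon_n>|\alpha z_1|$ there.

The replacement therefore adds the $M$ chosen errors to the fit, plus a remainder $\xi$. The remainder is supported on $\{|z_1|\le CN^{-1/3}(1+|z|)\}$ and bounded by $|\alpha z_1|$. By Lemma 1, the expected sum of $z_1^2$ over the inputs in this set is $O(1)$. Hence $\|\xi\|=O_P(1)$. Since $\xi$ is a sum of boundedly many hinges on the sample, (C.2) gives $\langle\epsilon,\xi\rangle=O_P(\sqrt{\log N})$.

Make this replacement for $b$ true hinges. Add $a$ triples of the form (2.1) and $e$ hinges from $\mathcal U$, as in Theorem 1. Choose the isolated inputs from disjoint, nearly equal blocks of the sample, which changes the numbers of candidates only by constant factors. The calculation (C.3) gives a gain of at least

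$$(2-C\eta)\big[(a+\tfrac23b)M\log N+e\log V_N\big]-o_P(\log N).$$

Maximizing over $a,b,e$ and letting $\eta\to0$ proves (C.4). □

*Proof of the Corollary:* If $K<K_0$, then for every $f\in\mathcal H_K$ some true hyperplane is at distance at least $c$ from all other hyperplanes of $f-f_0$. By (C.5) and (C.2), $\mathrm{RSS}(K)\ge\|\epsilon\|^2+cN$ with probability tending to one. Such a $K$ is therefore not selected.

By (C.4), $\mathrm{RSS}(K_0)=N(1+o_P(1))$. For $m\ge1$, Theorem 3 gives

$$N\log\frac{\mathrm{PE_{GCV}}(K_0+m)}{\mathrm{PE_{GCV}}(K_0)}=2\gamma m(M+1)\log N-2\Gamma_m+o_P(\log N).$$

By Lemma 2d), $\Gamma_m\le\frac13mM\log N$, with equality at $m=3$. If $\gamma>M/(3M+3)$, the right side is positive for all candidate $m$ with probability tending to one. If $\gamma<M/(3M+3)$, it is negative at $m=3$ with probability tending to one. □
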